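# The exact number of ghost tasks for stationary Gaussian Processes and overdetermined linear differential equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghost tasking opens a linear system $Ru=0$ to parametrized Gaussian Processes by passing to $Ru=\Lambda\xi$ and conditioning the auxiliary tasks $\xi$ to zero. For full row-rank systems with polynomial coefficients, one ghost task is now known to suffice. We determine how many are needed when the prior has to be stationary, or when full row rank fails.

For a non-parametrizable system with constant coefficients on a convex domain, the minimum is $r+s$ if all tasks are jointly stationary, $r+\min(s,1)$ if only the physical tasks have to be stationary, and $1+\min(s,1)$ if no symmetry is required. The integers $r$ and $s$ are read off from the associated primes of the system, and both can be arbitrarily large. We also find the minimum when the physical tasks are stationary along a given subspace, and the least number of latent functions of a stationary prior. The lower bounds hold on every domain, for models with arbitrary smooth coefficients, even if solutions only have to be approximated.

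For any system with polynomial or rational coefficients, the least number of ghost tasks that works over all function spaces is the minimum of two and the projective dimension. Maxwell's equations need two: outside a point charge, no model with one ghost task can recover the Coulomb field.

**Highlights**

- Exact ghost numbers for stationary priors of constant-coefficient systems on convex domains
- Stationarity can cancel the whole saving of ghost tasking
- Over the Weyl algebra, two ghost tasks suffice without any rank assumption
- Maxwell's equations show that this bound is sharp

## 1. Introduction

A parametrized Gaussian Process (GP) is obtained by applying a matrix of differential operators to independent latent processes. Moser, Albert and Ranftl [1] extended this construction to non-parametrizable systems by adding ghost tasks, and proved that two of them suffice for systems of full row rank. Albert, Moser and Philipp [2] have since proved Stafford's cyclicity conjecture, which lowers the bound to one for polynomial and rational coefficients.

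This count leaves out two things. The first is symmetry. The pendulum system of [1] does not depend on time, but its ghost column contains $t$. For a translation-invariant system one would usually want a stationary prior, so that predictions do not depend on the choice of origin. The second is the rank assumption, which excludes Maxwell's equations and the equation for curl-free fields in space. We give matching upper and lower bounds in both directions.

### 1.1 Related Work

The GPs of Raissi et al. [3] use one additional task per equation. Those of Lange-Hegermann [4] use none, but require a parametrizable system. Both are stationary when the coefficients are constant and the base kernel is stationary. Ghost tasking [1] lies between them. It rests on Serre's reduction [5] and on Stafford's theorems [6], which were made constructive in [7]. We know of no earlier lower bound for it beyond one ghost task. The kernels of [8, 9] are built from exponential solutions and form a different class of models.

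For ordinary differential equations, our stationary count reduces to a classical fact: the least number of inputs that makes a system controllable is the largest geometric multiplicity of an eigenvalue, by the Hautus test [10]. For partial differential equations, it amounts to representing solutions by potentials that satisfy few equations, as Whittaker did for the electromagnetic field [11]. Pommaret's relative parametrizations [12] are of this kind, but they control the projective dimension rather than the number of equations.

The closest algebraic work is due to Bruns [13], who extended results of Burch and Kohn. He showed that, apart from its first terms, every finite free resolution resolves an ideal with three generators. Steps 2 and 3 in the proof of Theorem 3.2 adapt his argument. The additions are the control of multiplicities in codimensions one and two, and the matching lower bound.

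### 1.2 Contribution

1. We find the least number of relations of a module that contains a given finitely generated module over a real polynomial ring (Theorem 3.2).
2. For constant-coefficient systems on convex domains, we find the least number of ghost tasks of a jointly stationary model, and of a model whose physical tasks are stationary along a prescribed subspace. We also find the least number of latent functions of a stationary model (Theorem 3.3).
3. For polynomial or rational coefficients, we remove the rank assumption of [1] and find the least number of ghost tasks that works over all function spaces (Theorem 3.4).
4. We show that one ghost task cannot represent nonzero charges or circulations in dimensions where the conservation law has compatibility conditions (Proposition 3.5).

Section 2 defines the models and collects the tools. Section 3 contains the results and proofs, Section 4 evaluates them on examples, and Section 5 discusses their scope.

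## 2. Background

Let $S=\mathbb R[\partial_1,\dots,\partial_n]$. Except in Theorem 3.4, the system matrix is $R\in S^{q\times p}$, of any rank. Its module is $M=S^{1\times p}/S^{1\times q}R$, and $[e]$ denotes the class of a row $e$ in $M$.

### 2.1 Parametrized Gaussian Processes with ghost tasks

For a nonempty open set $\Omega\subseteq\mathbb R^n$, let $\mathcal D(\Omega)$ be the ring of linear differential operators of finite order with coefficients in $C^\infty(\Omega)$.

**Definition 2.1.** A *ghost model* on $\Omega$ with $m$ ghost tasks and $\ell$ latent functions consists of matrices $\Lambda,Q_u,Q_\xi$ over $\mathcal D(\Omega)$, of sizes $q\times m$, $p\times\ell$ and $m\times\ell$, with

$$RQ_u=\Lambda Q_\xi, \tag{1}$$

and a centred GP $g$ whose law has full support in $C^\infty(\Omega)^\ell$. Its physical tasks are $u=Q_ug$ and its ghost tasks are $\xi=Q_\xi g$. The model is

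- *exact* if every smooth solution $u_0$ of $Ru_0=0$ on $\Omega$ equals $Q_ug_0$ for a smooth $g_0$ with $Q_\xi g_0=0$;
- *complete* if, for every such $u_0$, the pair $(u_0,0)$ is a $C^\infty(\Omega)$-limit of pairs $(Q_ug_0,Q_\xi g_0)$;
- *$W$-stationary*, for a subspace $W\subseteq\mathbb R^n$, if the covariance of $u$ is unchanged when both arguments are shifted within $\Omega$ by a vector of $W$;
- *stationary* if it is $\mathbb R^n$-stationary, and *jointly stationary* if the same invariance holds for $(u,\xi)$.

By (1), every realization with $\xi=0$ solves the original system. Completeness says that $(u_0,0)$ lies in the support of the prior. Without it, no sequence of posterior means can converge to $(u_0,0)$, whatever the data. We prove lower bounds for complete models and attain them with exact ones.

In our constructions, $g$ has independent squared-exponential components. This process is stationary. It has full support because its spectral density is positive, so every nonzero compactly supported distribution applied to it has positive variance.

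Two observations will be used repeatedly.

**(O1)** By full support, a continuous linear identity in $g$ that holds almost surely holds for every smooth $g$.

**(O2)** An operator $Y=\sum_\alpha Y_\alpha(x)\partial^\alpha$ agrees at $x_0$ with the *frozen* operator $Y(x_0)=\sum_\alpha Y_\alpha(x_0)\partial^\alpha$, which has constant coefficients. In a $W$-stationary model, if $(Yu)(x_0)=0$ almost surely, then $Y(x_0)u$ vanishes almost surely at every point of $(x_0+W)\cap\Omega$, since its variance is constant there. In a jointly stationary model, the same holds for $(u,\xi)$ on all of $\Omega$.

### 2.2 Algebraic concepts

For a prime ideal $\mathfrak p\subset S$, let $\mu(\mathfrak p)$ be the rank over $S/\mathfrak p$ of $\{z\in M:\mathfrak pz=0\}$. This is the dimension of the socle of $M_{\mathfrak p}$, and it is nonzero exactly for the finitely many associated primes of $M$. For an irreducible $f\in S$,

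$$\mu((f))=\operatorname{rank}R-\operatorname{rank}(R\bmod f),$$

the number of polarizations of waves with dispersion relation $f=0$.

Let $\mu_c$ be the largest $\mu(\mathfrak p)$ over primes of height $c$, with $\mu_c=0$ for $c>n$. Put

$$\rho=\operatorname{rank}M,\qquad r=\max(\mu_1,1),\qquad s=\begin{cases}\mu_2&\text{if }\mu_c=0\text{ for all }c\ge3,\\ \max(\mu_2,2)&\text{otherwise.}\end{cases} \tag{2}$$

For a subspace $W$, let $S_W\subseteq S$ be the subalgebra generated by the derivatives along $W$, and put

$$r_W=\max\big(\{1\}\cup\{\mu((f)):f\in S_W\text{ irreducible}\}\big).$$

Thus $r_{\{0\}}=1$ and $r_{\mathbb R^n}=r$.

We use standard commutative algebra as in [14]. This includes local duality in the following form: if $\mathfrak p$ has height $c$ and $N$ is finitely generated, then $\operatorname{Ext}^c_S(N,S)_{\mathfrak p}$ is the Matlis dual of the largest finite-length submodule of $N_{\mathfrak p}$.

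**Theorem 2.2** (Ehrenpreis, Malgrange, Palamodov; see [15]). *If $\Omega$ is convex, then $C^\infty(\Omega)$ is an injective cogenerator over $S$.*

On a convex domain, injectivity has three consequences.

- If a matrix $A$ over $S$ induces an embedding $M\hookrightarrow S^{1\times\ell}/S^{1\times m}B$, then the solutions of $Ru=0$ are exactly the functions $Ag$ with $Bg=0$.
- Every nonzero $a\in S$ is surjective on $C^\infty(\Omega)$.
- For coprime nonzero $a,b\in S$ and smooth $h_1,h_2$,

$$bh_1=ah_2\quad\Longrightarrow\quad ag=h_1,\ \ bg=h_2\ \text{ for some smooth }g. \tag{3}$$

**Theorem 2.3.** *Let $A_n(\Bbbk)$ be the Weyl algebra over a field of characteristic zero.*

1. *Every left ideal has two generators* [6, Thm. 3.1].
2. *Every finitely generated module is the direct sum of a free module and a module of rank at most one* [6, Thm. 3.3].
3. *Every finitely generated torsion module is cyclic* [2].

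These statements hold for left and for right modules. They pass by localization to the ring $B_n(\Bbbk)$ of operators with rational coefficients.

### 2.3 Operators with smooth coefficients

A matrix $B$ has *independent rows on $U$* if, for every nonempty open $U'\subseteq U$ and every row $Y$ over $\mathcal D(U')$, the equation $YB=0$ implies $Y=0$.

**Lemma 2.4.** *Let $U\subseteq\Omega$ be nonempty and open.*

1. *$\mathcal D(U)\cong S\otimes_{\mathbb R}C^\infty(U)$ is a free left $S$-module.*
2. *A nonzero row over $\mathcal D(U)$ is independent on some nonempty open subset of $U$.*
3. *If $\omega\in\mathcal D(U)^{a\times b}$ and $a>b$, then the rows of $\omega$ are not independent on $U$.*
4. *In a complete model, suppose that $(eu)(x_0)=(X\xi)(x_0)$ almost surely, where $e\in S^{1\times p}$ and $X$ is an operator defined near $x_0\in\Omega$. Then $[e]=0$.*

*Proof.* For 1, write operators with the derivatives on the left.

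For 2, restrict to an open set on which one top-order coefficient has no zero. The principal symbol of a product with a nonzero scalar operator is then nonzero.

For 3, let $\omega$ have order $c$. On rows of order at most $j$, the map $Y\mapsto Y\omega$ is $C^\infty(U)$-linear between free modules of ranks $a\binom{j+n}{n}$ and $b\binom{j+c+n}{n}$. For large $j$ the first rank is larger. On the open set where the matrix of this map has its maximal rank, Cramer's rule gives a nonzero smooth kernel vector locally.

For 4, completeness and (O1) give $(eu_0)(x_0)=0$ for every solution $u_0$ on $\mathbb R^n$. Translating $u_0$ gives $eu_0=0$ everywhere. Since $C^\infty(\mathbb R^n)$ is a cogenerator, $[e]=0$. ∎

## 3. Minimal ghost tasking

### 3.1 From ghost tasks to module embeddings

With constant coefficients, (1) says that $Q_u$ induces a map $M\to S^{1\times\ell}/S^{1\times m}Q_\xi$. On a convex domain, the model is exact when this map is injective. We therefore look for a module with as few relations as possible that contains $M$. We need a standard general position statement.

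**Lemma 3.1.** *Let $V$ be a finitely generated $S$-module that is locally free of rank $e$ on an open set $U\subseteq\operatorname{Spec}S$. For every $a$ there is a map $S^a\to V$ that has rank $\min(a,e)$ over the residue field of every prime in $U$ of height at most $|a-e|$.*

*Proof.* Take $a$ linear combinations of generators of $V$ with constant coefficients. At each complex point of $U$, the coefficient space maps linearly onto the space of $e\times a$ matrices. The matrices of non-maximal rank have codimension $|a-e|+1$. The degenerate pairs of a point and a coefficient choice therefore have this codimension. For a general coefficient choice, the degenerate points have at least this codimension in $U$. Real choices are Zariski dense. ∎

**Theorem 3.2.** *Let $M$ be a finitely generated $S$-module that has torsion.*

**(a)** *If $M$ embeds in $S^N/Z$ and $Z$ has $m$ generators, then $\operatorname{rank}Z\ge r$ and $m\ge\operatorname{rank}Z+s$.*

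**(b)** *There are an integer $k$ and an ideal $I=(b_0,\dots,b_s)$, contained in no prime of height one, such that $M$ embeds in every finitely generated module $M'$ with the following properties:*

- *$M'$ has rank at least $\rho$;*
- *$M'_{\mathfrak p}$ contains $(S_{\mathfrak p}/\mathfrak p^kS_{\mathfrak p})^{\mu(\mathfrak p)}$ for every associated prime $\mathfrak p$ of $M$ of height one;*
- *$M'$ contains a copy of $S/I$.*

*In particular, let $F$ be the product of $f^k$ over the associated primes $(f)$ of height one. Then*

$$M\hookrightarrow S^\rho\oplus(S/F)^{r-1}\oplus S/FI, \tag{4}$$

*and the least number of relations of a finitely presented module containing $M$ is $r+s$.*

*Proof of (a).* Put $M'=S^N/Z$ and consider

$$0\to T\to S^m\to S^N\to M'\to0.$$

The module $T$ is reflexive of rank $m-\operatorname{rank}Z$. Since $M$ has torsion, $Z\neq0$.

At a prime of height one, the Smith form shows that $M'_{\mathfrak p}$ has at most $\operatorname{rank}Z$ cyclic torsion summands. Hence $\operatorname{rank}Z\ge r$.

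At a prime of height two, $T_{\mathfrak p}$ is free. The Koszul complex identifies the socle of $M'_{\mathfrak p}$ with $\operatorname{Tor}_2$ of $M'_{\mathfrak p}$ and the residue field. Its dimension is at most $\operatorname{rank}T$, so $\operatorname{rank}T\ge\mu_2$.

Finally, suppose that $\operatorname{rank}T\le1$. Then $T$ is free, because $S$ is factorial, and $M'$ has projective dimension at most two. By the Auslander–Buchsbaum formula, $M'$ has no associated prime of height three or more, and neither has $M$. Thus $\operatorname{rank}T\ge s$ in all cases.

*Proof of (b). Step 1: reduction to single primes.* The injective hull of $M$ is the sum, over the associated primes, of $\mu(\mathfrak p)$ copies of the injective hull of $S/\mathfrak p$. Let $M(\mathfrak p)$ be the projection of $M$ to the $\mathfrak p$-part, so that $M\subseteq\bigoplus_{\mathfrak p}M(\mathfrak p)$. Elements outside $\mathfrak p$ act injectively on $M(\mathfrak p)$, and $\mathfrak p^kM(\mathfrak p)=0$ for a common $k$. The module $M(\mathfrak p)_{\mathfrak p}$ has finite length and socle dimension at most $\mu(\mathfrak p)$.

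We claim that it is enough to embed each $M(\mathfrak p)_{\mathfrak p}$ in $M'_{\mathfrak p}$. Clearing denominators gives maps $M(\mathfrak p)\to M'$ that are injective after localization at $\mathfrak p$. Suppose that their sum has a nonzero kernel. The kernel then contains an element $z$ whose annihilator is an associated prime $\mathfrak p$.

The component of $z$ in $M(\mathfrak q)$ is zero unless $\mathfrak q\supseteq\mathfrak p$. The components with $\mathfrak q\supsetneq\mathfrak p$ vanish after localization at $\mathfrak p$. So $z$ localizes to a nonzero element of $M(\mathfrak p)_{\mathfrak p}$ that maps to zero, a contradiction.

The first two properties of $M'$ give the local embeddings at heights zero and one. If $s=0$, there are no other associated primes and we take $I=S$. Otherwise, by local duality, it remains to construct $I$ with surjections

$$\operatorname{Ext}^c(S/I,S)_{\mathfrak p}\twoheadrightarrow\operatorname{Ext}^c(M(\mathfrak p),S)_{\mathfrak p} \tag{5}$$

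for all associated primes $\mathfrak p$ of height $c\ge2$.

*Step 2: a module of rank $s$.* Let $L$ be the sum of the $M(\mathfrak p)$ of height at least three. We construct a module $T$ of rank $s$ that is free at primes of height at most two, has depth at least two at all other primes, and admits surjections

$$\operatorname{Ext}^{c-2}(T,S)\twoheadrightarrow\operatorname{Ext}^c(L,S)\qquad(c\ge3). \tag{6}$$

If $L=0$, take $T=S^s$. Otherwise $s\ge2$. Let $T_0$ be a second syzygy of $L$, enlarged by a free summand so that its rank $e$ is at least $s$. It has the stated freeness and depth properties, and $\operatorname{Ext}^{c-2}(T_0,S)=\operatorname{Ext}^c(L,S)$ for $c\ge3$.

Lemma 3.1 gives a map $S^{e-s}\to T_0$ that is split injective at every prime of height at most two. Let $T$ be its cokernel. Then $T$ is free at these primes. At a prime of height $c\ge3$, the depth lemma gives

$$\operatorname{depth}T_{\mathfrak p}\ge\min(\operatorname{depth}(T_0)_{\mathfrak p},\,c-1)\ge2.$$

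The long exact sequence shows that $\operatorname{Ext}^i(T,S)\to\operatorname{Ext}^i(T_0,S)$ is onto for $i\ge1$. This proves (6).

*Step 3: the ideal.* Let $J$ be the product of $\mathfrak p^k$ over the associated primes of height two, with $J=S$ if there are none. Put $T^*=\operatorname{Hom}(T,S)$. At primes of height at most one, $JT^*$ equals $T^*$ and is free of rank $s$. By Lemma 3.1, some $s+1$ elements of $JT^*$ generate $T^*$ at all these primes. They define a map $\alpha:T\to S^{s+1}$ that is split injective there, and hence injective.

The cokernel of $\alpha$ has rank one. It is free at primes of height at most one, and the depth lemma shows that it has positive depth at all other primes. It is therefore torsion-free and isomorphic to an ideal $I$ with $s+1$ generators. After division by their greatest common divisor, $I$ lies in no prime of height one. We obtain

$$0\to T\xrightarrow{\ \alpha\ }S^{s+1}\to S\to S/I\to0.$$

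For $c\ge3$ we have $\operatorname{Ext}^c(S/I,S)=\operatorname{Ext}^{c-2}(T,S)$, so (6) implies (5).

For $c=2$, the module $\operatorname{Ext}^2(S/I,S)=\operatorname{coker}\alpha^*$ maps onto $T^*/JT^*$. At an associated prime of height two, this quotient localizes to $(S_{\mathfrak p}/\mathfrak p^kS_{\mathfrak p})^s$. The right side of (5) is killed by $\mathfrak p^k$ and has at most $\mu(\mathfrak p)\le s$ generators. So (5) holds here too.

It remains to check the module in (4). It has rank $\rho$. Its torsion part at an associated prime of height one is $(S_{\mathfrak p}/\mathfrak p^kS_{\mathfrak p})^r$, since $I_{\mathfrak p}=S_{\mathfrak p}$. It contains $FS/FI\cong S/I$. It has $(r-1)+(s+1)$ relations. ∎

### 3.2 Ghost tasking under stationarity

If $M$ is torsion-free, no ghost task is needed on a convex domain [4]. The following theorem covers all other constant-coefficient systems.

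**Theorem 3.3.** *Let $R\in S^{q\times p}$, suppose that $M$ has torsion, and let $\Omega\subseteq\mathbb R^n$ be nonempty and open.*

**(a)** *A complete jointly stationary model has $m\ge r+s$. So does a complete model in which $\Lambda$ has constant coefficients.*

**(b)** *A complete stationary model has $\ell\ge\rho+r$.*

**(c)** *A complete $W$-stationary model has $m\ge r_W+\min(s,1)$.*

*If $\Omega$ is convex, all three bounds are attained. One exact, jointly stationary model with constant coefficients attains both (a) and (b). For every $W$, an exact $W$-stationary model with polynomial coefficients attains (c).*

*Proof of (a).* In a jointly stationary model, (O1) and (O2) allow us to replace $\Lambda$ in (1) by $\Lambda(x_0)$. So assume that $\Lambda$ has constant coefficients.

By Lemma 2.4(1), the rows of $Q_u$ and $Q_\xi$ lie in a finitely generated free $S$-submodule $S^N$ of $\mathcal D(\Omega)^{1\times\ell}$. Let $Z$ be the $S$-span of the $m$ rows of $Q_\xi$. By (1), the rule $[e]\mapsto eQ_u+Z$ defines a map $M\to S^N/Z$. It is injective by Lemma 2.4(4). Theorem 3.2(a) gives $m\ge r+s$.

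*Proof of (b).* Let $G$ and $Z_0$ be the $S$-spans of the rows of $Q_u$ and of $RQ_u$. The map $M\to G/Z_0$, $[e]\mapsto eQ_u+Z_0$, is onto. It is also injective: if $eQ_u=hRQ_u$, then Lemma 2.4(4) applies to $e-hR$. Since $G$ lies in a finitely generated free module, Theorem 3.2(a) gives $\operatorname{rank}Z_0\ge r$. Hence $\operatorname{rank}G\ge\rho+r$.

Choose $\rho+r$ rows of $Q_u$ that are linearly independent over $S$. If $\ell<\rho+r$, they satisfy a nonzero relation with smooth coefficients on some open set, by Lemma 2.4(3). Freeze this relation at a point where it is nonzero. By (O2) and (O1), the result is a nonzero relation over $S$, a contradiction.

*Proof of (c).* Write $\tau=r_W$.

*Step 1. There are a nonempty open set $U$ and a matrix $\omega\in\mathcal D(U)^{\tau\times m}$ such that $\omega Q_\xi$ has independent rows on $U$.*

Suppose first that $\tau=1$. Choose $[e]\neq0$ and $a\neq0$ in $S$ with $ae=hR$. If $Q_\xi$ were zero or empty, then $aeQ_u=0$, and so $eQ_u=0$ by Lemma 2.4(1). This contradicts Lemma 2.4(4). Thus $Q_\xi$ has a nonzero row, and Lemma 2.4(2) applies to it.

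Now let $\tau\ge2$. Choose an irreducible $f\in S_W$ with $\mu((f))=\tau$. Choose $\mathbf e\in S^{\tau\times p}$ such that the classes of its rows are killed by $f$ and are linearly independent over $S/(f)$. Write $f\mathbf e=hR$ and put $\omega=h\Lambda$. Then $\omega Q_\xi=f\mathbf eQ_u$. We show that its rows are independent on $\Omega$.

Use linear coordinates $x=(t,y)$ in which $W$ is the $y$-space. Suppose that $Yf\mathbf eQ_u=0$ on a box, and that $Y$ is nonzero at some point of the slice $y=y_0$. Let $\widetilde Y$ be obtained from $Y$ by setting $y=y_0$ in the coefficients. Applying (O2) for each $t$ gives $\widetilde Yf\mathbf eQ_u=0$ on the box.

Let $i$ be maximal such that $f^i$ divides the frozen row $\widetilde Y(t)$ for every $t$. Write $\widetilde Y=Y'f^i$. The coefficients of $Y'$ are smooth and depend only on $t$, so $Y'$ commutes with $f$. Hence $f^{i+1}Y'\mathbf eQ_u=0$, and Lemma 2.4(1) gives $Y'\mathbf eQ_u=0$.

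By maximality of $i$, some frozen row $Y'(t_0)$ is not divisible by $f$. But Lemma 2.4(4) gives $[Y'(t_0)\mathbf e]=0$. This contradicts the independence over $S/(f)$.

*Step 2. We have $m\ge\tau$. If $m=\tau$, then $Q_\xi$ has independent rows on $U$.*

The first claim follows from Step 1 and Lemma 2.4(3). For the second, suppose that $Y_0Q_\xi=0$ on an open subset of $U$, with $Y_0\ne0$. Shrink this subset so that $Y_0$ is an independent row. Apply Lemma 2.4(3) to the $m+1$ rows of $\omega$ and $Y_0$. On a smaller set we obtain $Y\omega+vY_0=0$ with $(Y,v)\neq0$. Then $Y\omega Q_\xi=0$, so $Y=0$, and then $v=0$. This is a contradiction.

*Step 3. If $Q_\xi$ has independent rows on $U$, then $s=0$.*

Otherwise the annihilator of some class $[e]\ne0$ is a prime of height at least two. It contains coprime elements $a_1,a_2$. Write $a_ie=h_iR$ and $\lambda_i=h_i\Lambda$, so that

$$a_ieQ_u=\lambda_iQ_\xi\qquad(i=1,2).$$

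It follows that $(a_2\lambda_1-a_1\lambda_2)Q_\xi=0$, and hence $a_2\lambda_1=a_1\lambda_2$ on $U$. In the free $S$-module $\mathcal D(U)^{1\times m}$, coprimality gives $\lambda_1=a_1X$ for some $X$. Cancelling $a_1$ yields $eQ_u=XQ_\xi$ on $U$. This contradicts Lemma 2.4(4).

Steps 2 and 3 prove (c).

*Construction for (a) and (b).* Let $\Omega$ be convex. Let $Q_\xi$ be the $(r+s)\times(\rho+r)$ matrix of relations of the module in (4), and lift the embedding (4) to a matrix $Q_u$ over $S$. Then (1) holds for some $\Lambda$ over $S$. The model is exact by Theorem 2.2. It is jointly stationary because all coefficients are constant.

*Construction for (c).* Factor $F=F_WF'$, where $F_W$ collects the irreducible factors that lie in $S_W$. Theorem 3.2(b) gives

$$M\hookrightarrow S^\rho\oplus(S/F_W)^{r_W-1}\oplus S/F_WI\oplus(S/F')^r.$$

So there is a matrix $A$ over $S$ such that the solutions of $Ru=0$ are the functions $u=A(v_0,v,w,z)$ with $v_0$ arbitrary and

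$$F_Wv=0,\qquad b_iF_Ww=0\quad(0\le i\le s),\qquad F'z=0. \tag{7}$$

The rows of $RA$ are $S$-linear combinations of the equations (7). We keep $v_0$ and $v$ as latent functions and take the $r_W-1$ components of $F_Wv$ as ghost tasks. It remains to treat $(w,z)$ with $1+\min(s,1)$ ghost tasks.

Let $D_W$ be the ring of operators whose coefficients are polynomials in $t$ alone. The subring $S_W$ is central in it. Inverting the nonzero elements of $S_W$ turns $D_W$ into a Weyl algebra over the fraction field of $S_W$. Over that algebra, the cokernel of $F'\mathbb I_r$ is a torsion right module, and is cyclic by Theorem 2.3(3). Clearing denominators gives a column $\lambda\in D_W^r$, a matrix $Y$ over $D_W$ and a nonzero $\gamma\in S_W$ with

$$PY=\gamma\mathbb I_r,\qquad P=(F'\mathbb I_r\ \ -\lambda).$$

Put $Q'=\gamma\mathbb I_{r+1}-YP$. Then $PQ'=0$.

We claim that $Q'$ produces every smooth solution $(z',w)$ of $F'z'=\lambda w$. Choose $w_1$ with $\gamma w_1=w$. The irreducible factors of $\gamma$ lie in $S_W$, so $\gamma$ is coprime to $F'$. By (3), there is $z_1$ with $F'z_1=\lambda w_1$ and $\gamma z_1=z'$. Then $Q'(z_1,w_1)=(z',w)$, as claimed.

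Let $N$ exceed the degree in $t$ of $\lambda$. Since $I$ lies in no prime of height one, prime avoidance gives a nonzero $a\in I^N$ coprime to $F'$. Each commutator with a coordinate lowers the power of $I$ by at most one. Therefore

$$a\lambda=\sum_i\lambda_ib_i$$

for some columns $\lambda_i$ over $D_W$. With $r+1$ new latent functions $g'$, define

$$(z',w)=Q'g',\qquad z=aF_Wz'.$$

Then

$$F'z=aF_W\lambda w=\sum_i\lambda_i\,b_iF_Ww. \tag{8}$$

If $s=0$, take $F_Ww$ as the last ghost task. If $s>0$, Theorem 2.3(1) gives two generators $\beta_1,\beta_2$ of the left ideal $A_n(\mathbb R)I$, and we take $\beta_1F_Ww$ and $\beta_2F_Ww$. By (8), all left sides in (7) are then combinations of the ghost tasks over $A_n(\mathbb R)$. This proves (1). The matrix $Q_u$ has entries in $D_W$, so the model is $W$-stationary.

For exactness, let $(w,z)$ satisfy (7). The last ghost tasks vanish on $w$. Choose $z'_0$ with $F'z'_0=\lambda w$. The function $z-aF_Wz'_0$ is killed by $F'$, because $aF_W\lambda w=0$. Since $aF_W$ is coprime to $F'$, (3) gives $z'_1$ with

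$$F'z'_1=0,\qquad aF_Wz'_1=z-aF_Wz'_0.$$

The pair $(z'_0+z'_1,w)$ lies in the image of $Q'$ and produces the given $(w,z)$. ∎

### 3.3 Ghost tasking without full row rank

We now drop both symmetry and constant coefficients, and ask for a model that works over every function space, as in [1]. Let $D$ be $A_n(\mathbb R)$ or $B_n(\mathbb R)$. Call matrices $\Lambda,Q_u,Q_\xi$ over $D$ satisfying (1) *universal* if they are exact over every left $D$-module $\mathcal F$ in place of $C^\infty(\Omega)$. We write $\operatorname{pd}$ for projective dimension, with $\operatorname{pd}0=0$.

**Theorem 3.4.** *Let $R\in D^{q\times p}$ be arbitrary and let $M=D^{1\times p}/D^{1\times q}R$. The following numbers are equal:*

1. *the least $m$ such that $P=(R\ \ -\Lambda)$ presents a projective module for some $\Lambda\in D^{q\times m}$;*
2. *the least number of ghost tasks of a universal model;*
3. $\min(2,\operatorname{pd}M)$.

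*Proof.* If $P$ presents a projective module, there is a matrix $Y$ with $PYP=P$. The matrix $Q=\mathbb I-YP$ satisfies $PQ=0$ and fixes every solution of $P$. Splitting its rows into $Q_u$ and $Q_\xi$ gives a universal model. So the first number is at least the second.

Given a universal model, take $\mathcal F=M$. The classes of the unit rows form a solution in $M^p$. Write it as $Q_ug$, with $g\in M^\ell$ and $Q_\xi g=0$. Then $Q_u$ and $g$ define maps

$$M\to M'\to M,\qquad M'=D^{1\times\ell}/D^{1\times m}Q_\xi,$$

whose composite is the identity. If $m\le1$, then $\operatorname{pd}M'\le m$, since $D$ is a domain. The same bound holds for the direct summand $M$. So the second number is at least the third.

For the remaining inequality, it suffices to make the column module $PD^{p+m}$ a direct summand of $D^q$. The projection onto it then has the form $PY$, so $PYP=P$ and $P$ presents a projective module. If $M$ is projective, no column is needed.

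If $\operatorname{pd}M=1$, the row module of $R$ is projective. The left kernel of $R$ is then $D^{1\times q}(\mathbb I-\pi)$ for an idempotent matrix $\pi$. We have $\pi R=R$ and $\operatorname{rank}\pi=\operatorname{rank}R$. Hence $\pi D^q/RD^p$ is torsion, and is cyclic by Theorem 2.3(3). A lift $\Lambda$ of a generator gives $PD^{p+1}=\pi D^q$.

In general, Theorem 2.3(2) gives $D^q/RD^p\cong D^a\oplus N$ with $\operatorname{rank}N\le1$. The quotient of $N$ by a suitable element is torsion, hence cyclic. So $N$ has two generators. Taking their lifts as the columns of $\Lambda$ gives $D^q/PD^{p+2}\cong D^a$, and this quotient splits off. ∎

The need for a second ghost task already shows on ordinary smooth functions.

**Proposition 3.5.** *Let $R\in S^{q\times p}$ and $1\le k\le n-2$. Let $C$ be a constant-coefficient operator that sends $u$ to a $k$-form, with $dC=hR$ for a matrix $h$ over $S$. For every ghost model with one ghost task, on any open set $\Omega$, there is a differential operator $H$ such that*

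$$\int_\Sigma Cu=\int_\Sigma H\xi \tag{9}$$

*for every compact oriented $k$-dimensional submanifold $\Sigma\subset\Omega$ without boundary and every $(u,\xi)$ in the support of the prior. In particular, the model is incomplete if some solution has $\int_\Sigma Cu_0\neq0$.*

*Proof.* Put $J=h\Lambda$. Then $dCQ_u=JQ_\xi$, and hence $dJQ_\xi=0$. Let $U$ be the open set on which some coefficient of the row $Q_\xi$ is nonzero. By Lemma 2.4(2), $dJ$ vanishes on a dense subset of $U$, and so on all of $U$.

The Koszul complex $(S\otimes\bigwedge^\bullet\mathbb R^n,d)$ is exact below degree $n$. There are therefore $\mathbb R$-linear maps $\theta$, lowering the form degree by one, with $d\theta+\theta d=\mathrm{id}$ in degrees below $n$. Through Lemma 2.4(1), they act on form-valued operators and commute with restriction to open sets.

Put $H=\theta J$. Since $k+1<n$, we have $dH=J$ on $U$. For $V=CQ_u-HQ_\xi$, the operator $dV=(J-dH)Q_\xi$ vanishes on $U$ and outside $\overline U$, hence everywhere. Thus $V=d\theta V$. Stokes' theorem gives (9) for all realizations, and (9) passes to limits. ∎

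### 3.4 Properties of the minimal models

**Breaking one symmetry.** For a general hyperplane $W$, none of the finitely many associated irreducible polynomials lies in $S_W$. Then $r_W=1$. On a convex domain, letting the law of $u$ vary along one general direction therefore already gives the unrestricted minimum $1+\min(s,1)$.

**Parametrizing the embedded system.** In the constant-coefficient model of Theorem 3.3, append the equations $\Lambda'\xi=0$, where the rows of $\Lambda'$ generate the left kernel of $Q_\xi$. This adds no task, and makes the embedded system torsion-free with parametrization $(Q_u;Q_\xi)$. Indeed, $eQ_u+XQ_\xi=0$ implies $e=hR$, and then $(h\Lambda+X)Q_\xi=0$. If $s=0$, nothing has to be appended.

**Computing the numbers.** By local duality, for $\mathfrak p$ of height $c$, the number $\mu(\mathfrak p)$ is the least number of generators of $\operatorname{Ext}^c_S(M,S)_{\mathfrak p}$. So $r$ and $s$ can be obtained from commutative Gröbner computations.

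## 4. Examples

Table 1 lists the least number of ghost tasks. The three middle columns refer to convex domains. The last column refers to universal models over $A_n(\mathbb R)$. Passing from $S$ to $A_n(\mathbb R)$ does not change the projective dimension, since $A_n(\mathbb R)$ is free over $S$ on both sides.

| System | $(\rho,r,s)$ | No symmetry | Stationary | Jointly stationary | Universal |
|---|---|---|---|---|---|
| $q\ge2$ equal pendula | $(1,q-1,0)$ | 1 | $q-1$ | $q-1$ | 1 |
| Elastostatics, $n=3$ | $(0,2,0)$ | 1 | 2 | 2 | 1 |
| Maxwell, $n=4$ | $(0,2,0)$ | 1 | 2 | 2 | 2 |
| Curl-free fields, $n=3$ | torsion-free | 0 | 0 | 0 | 2 |
| $j$ constants, $n=2$ | $(0,1,j)$ | 2 | 2 | $j+1$ | 2 |
| $j$ constants, $n\ge3$ | $(0,1,2)$ | 2 | 2 | 3 | 2 |

*Table 1: Exact numbers of ghost tasks.*

### 4.1 Example 1: Pendula and elasticity

Consider $L\theta_i=\varphi$ for $i=1,\dots,q$, with $L=\partial_t^2+\omega^2$ and a common forcing $\varphi$. In the variables $\theta_1$ and $\theta_i-\theta_1$, the module is $S\oplus(S/L)^{q-1}$.

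The first experiment of [1] has $q=3$ and uses one ghost task and two latent functions. By Theorem 3.3, no complete model with either of these counts has stationary physical tasks. A stationary model needs $q$ latent functions, as many as the method of [3]. For $q$ uncoupled copies of a nonconstant scalar operator, a stationary model needs $q$ ghost tasks and $q$ latent functions, so [3] is optimal in both counts.

For elastostatics, $\Delta u+\beta\nabla\operatorname{div}u=0$ with $\beta\ne0,-1$, the system is square and its determinant is a nonzero multiple of $\Delta^3$. Modulo $\Delta$ the matrix has rank one. Hence $r=2$ and $s=0$.

### 4.2 Example 2: Maxwell's equations

The vacuum equations for a 2-form $u$ on Minkowski space are $du=0$ and $d{*u}=0$. Put $\zeta=(\partial_1,\dots,\partial_4)$ and identify $S^{1\times6}$ with $S\otimes\bigwedge^2\mathbb R^4$. The row module consists of the elements $\zeta\wedge\alpha+*(\zeta\wedge\beta)$, where $\alpha$ and $\beta$ are 1-forms.

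If such an element vanishes, wedging with $\zeta$ gives $\Box\beta=\langle\zeta,\beta\rangle\zeta$. So $\beta$, and then $\alpha$, is a multiple of $\zeta$. This yields a resolution

$$0\to S^2\to S^8\to S^6\to M\to0,\qquad \operatorname{Ext}^2(M,S)=\big(S/(\partial_1,\dots,\partial_4)\big)^2.$$

Thus $\operatorname{pd}M=2$. An associated prime of height $c$ lies in the support of $\operatorname{Ext}^c(M,S)$, so none has height two or more. The wave operator kills $M$, and light has two polarizations. Hence $(\rho,r,s)=(0,2,0)$.

On a convex domain, one ghost task suffices. On $\Omega=\mathbb R\times(\mathbb R^3\setminus\{0\})$, the Coulomb field has $\int_\Sigma *u_0\neq0$ for a sphere $\Sigma$ around the charge. Proposition 3.5, with $Cu=*u$, rules out every model with one ghost task. Identity (9) also holds for posterior means. So if the inferred ghost task tends to zero in $C^\infty$ near $\Sigma$, the inferred charge tends to zero as well. Theorem 3.4 provides an exact model with two ghost tasks on this domain.

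The same argument, with $k=1$ and $n=3$, applies to the curl-free magnetic field around a wire. The module of curl-free fields is the ideal $(\partial_1,\partial_2,\partial_3)$, which is torsion-free of projective dimension two.

### 4.3 Example 3: Constant fields

Let $\nabla u_i=0$ for $i=1,\dots,j$, so that $M=(S/(\partial_1,\dots,\partial_n))^j$. In the plane, a jointly stationary model needs $j+1$ ghost tasks. In three or more dimensions it needs exactly three, for every $j$ and $n$.

For $j=1$ and $n=4$, a classical three-generated ideal gives such a model:

$$u=\partial_1\partial_2g,\qquad \xi=\big(\partial_1^2g,\ \partial_2^2g,\ (\partial_1\partial_3+\partial_2\partial_4)g\big).$$

Here

$$\nabla u=(\partial_2\xi_1,\ \partial_1\xi_2,\ \partial_2\xi_3-\partial_4\xi_2,\ \partial_1\xi_3-\partial_3\xi_1),$$

and $g=x_1x_2$ gives $u=1$ and $\xi=0$.

## 5. Discussion

### 5.1 Discussion of the results

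For a non-parametrizable constant-coefficient system on a convex domain, the two kinds of symmetry have separate costs. Making the physical tasks stationary adds $r-1$ ghost tasks, one for each polarization after the first. Making the ghost tasks jointly stationary with them adds $s-\min(s,1)$ more. Associated primes of height three or more never force $s$ above two, whatever their multiplicities.

### 5.2 Practical considerations and limitations

The lower bounds concern the models of Definition 2.1. They do not apply to priors supported directly on the solution space, such as those of [8, 9].

The upper bounds in Theorem 3.3 require convexity, and Example 2 shows that they can fail without it. We do not determine the stationary minimum on non-convex domains. We also give no bounds on the order of the operators and make no claim about numerical conditioning.

The recent theorem of [2] enters only the construction for Theorem 3.3(c) and the upper bounds in Theorem 3.4. All lower bounds, and the jointly stationary construction, are independent of it.

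## 6. Conclusion

The reduction to a single ghost task depends on full row rank and, when a dispersion relation carries several polarizations, on giving up stationarity. For non-parametrizable constant-coefficient systems on convex domains, the exact minimum is $r+s$ under joint stationarity and $r_W+\min(s,1)$ when the physical tasks are stationary along $W$. For arbitrary systems with polynomial or rational coefficients, the minimum over all function spaces is $\min(2,\operatorname{pd}M)$, and Maxwell's equations attain the value two.

## References

[1] J. Moser, C. Albert, S. Ranftl, Ghost tasking for parametrized Gaussian Processes solving linear differential equations, arXiv:2610.12009 (2026).

[2] C. Albert, J. Moser, M. Philipp, Stafford's conjecture on cyclicity of torsion modules, arXiv:2611.24577 (2026).

[3] M. Raissi, P. Perdikaris, G. E. Karniadakis, Machine learning of linear differential equations using Gaussian processes, J. Comput. Phys. 348 (2017) 683–693.

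[4] M. Lange-Hegermann, Algorithmic linearly constrained Gaussian processes, Adv. Neural Inf. Process. Syst. 31 (2018).

[5] M. S. Boudellioua, A. Quadrat, Serre's reduction of linear functional systems, Math. Comput. Sci. 4 (2010) 289–312.

[6] J. T. Stafford, Module structure of Weyl algebras, J. London Math. Soc. (2) 18 (1978) 429–442.

[7] A. Quadrat, D. Robertz, A constructive study of the module structure of rings of partial differential operators, Acta Appl. Math. 133 (2014) 187–234.

[8] A. Besginow, M. Lange-Hegermann, Constraining Gaussian processes to systems of linear ordinary differential equations, Adv. Neural Inf. Process. Syst. 35 (2022) 29386–29399.

[9] M. Härkönen, M. Lange-Hegermann, B. Raiţă, Gaussian process priors for systems of linear partial differential equations with constant coefficients, Proc. ICML (2023) 12587–12615.

[10] M. L. J. Hautus, Controllability and observability conditions of linear autonomous systems, Indag. Math. 31 (1969) 443–448.

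[11] E. T. Whittaker, On an expression of the electromagnetic field due to electrons by means of two scalar potential functions, Proc. London Math. Soc. (2) 1 (1904) 367–372.

[12] J.-F. Pommaret, Relative parametrization of linear multidimensional systems, arXiv:1212.4590 (2012).

[13] W. Bruns, "Jede" endliche freie Auflösung ist freie Auflösung eines von drei Elementen erzeugten Ideals, J. Algebra 39 (1976) 429–439. English translation: arXiv:1012.5551.

[14] W. Bruns, J. Herzog, Cohen–Macaulay Rings, revised edition, Cambridge University Press, 1998.

[15] U. Oberst, Multidimensional constant linear systems, Acta Appl. Math. 20 (1990) 1–175.
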